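\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bq}{\bar q}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Many Judges Replace a Human?\\ Minimax Inference under Instance-Dependent Misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard corrections for a noisy LLM judge either assume that its error rates carry over from a calibration set (Rogan--Gladen) or require human labels from the population under evaluation (prediction-powered inference). We determine what a panel of $K$ judges can achieve with neither. Each judge's accuracy may vary arbitrarily from item to item, provided that it is at least $(1+\kappa)/2$ outside a small exceptional set of items. We show that the minimax error for the mean human label is attained by a Rogan--Gladen-type score, and that its exact exponent is the value of an obstacle problem for subharmonic functions. For weak judges we obtain this exponent in closed form. Averages turn out to be much easier to recover than individual labels. Majority vote has bias $\exp(-K\kappa^2/2)$, whereas, in the absence of exceptional items, the votes determine the mean to within $\exp\{-(\pi+o(1))K\kappa/\log(1/\kappa)\}$. With $N$ items, of which nearly $\sqrt N$ may be exceptional, there is a sharp threshold at $K=(4/\pi^2)\kappa^{-2}\log N$. Above it, an estimator that uses no human labels is asymptotically equivalent to having humans label every item. Below it, no estimator is root-$N$ consistent, even with $N^{0.59}$ human labels.
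\end{abstract}

\section{Introduction}
\label{sec:intro}

A benchmark score or a win rate is an average of human judgments, and in practice most of these judgments are now delegated to large language models (LLMs). Because LLM judges make mistakes, their raw average is biased. Two families of corrections are in use:
\begin{itemize}
\item \emph{measurement-error correction} inverts the sensitivity and specificity of the judge \citep{rg,lee}, and
\item \emph{prediction-powered inference} (PPI) estimates the bias of the judge from human labels \citep{ppi}.
\end{itemize}
\citet{chen} compared the two for a single binary judge. They showed that tuned PPI attains the semiparametric efficiency bound and that the Rogan--Gladen (RG) estimator has larger variance. They closed with three directions: error rates that depend on the item, panels of judges with distinct error rates, and distribution shift.

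These difficulties usually arrive together. When error rates depend on the item, the sensitivity and specificity of a judge are averages over a population, and they change whenever a new system is evaluated. RG is then biased, and PPI needs fresh human labels. The natural remedy is to consult several judges, which leads to the question: \emph{How accurately can a panel with unknown, item-dependent error rates estimate the mean human label, and how large must it be to make human labels unnecessary?}

The classical answer is Condorcet's jury theorem. If each of $K$ judges is correct with probability at least $(1+\kappa)/2$, the majority errs with probability about $\exp(-K\kappa^2/2)$, and in the worst case no rule labels an item more accurately; see \citet{gao} for exact exponents. Latent class methods estimate the mean without labeling items, but they need votes that are independent given the label and observed covariates \citep{ds,egami}. Unobserved item difficulty violates this assumption, and the errors of LLM panels are indeed strongly correlated \citep{kohli}. At the other extreme, \citet{crt} give bounds under arbitrary dependence.

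The closest earlier work treats each item as a coin with one unknown bias, so that the judges are interchangeable. \citet{lv} impose the same gap around $1/2$ as we do. They find, up to constants, the total number of flips needed when a coin can be flipped as often as one likes. With a fixed number of flips, \citet{vinayak} estimate the distribution of the biases, and a recent preprint studies minimax rates for threshold functionals of it \citep{threshold}. \citet{tai} treat Gaussian mixtures with separated bounded supports. For interchangeable judges and unlimited data, our problem reduces to polynomial approximation of the sign function, whose asymptotics are known \citep{ey}. To our knowledge, the minimax error was not known for judges with distinct accuracies, nor was the sharp number of judges needed at a given sample size.

In this paper, we answer both questions. (1) For every $\kappa$, we identify the exponent of the minimax error with the value of an obstacle problem in the complex plane (Theorem~\ref{thm:obstacle}). (2) As $\kappa\to0$, we evaluate this exponent in closed form, uniformly in the other parameters, and we show that human labels do not change it until they are numerous (Theorem~\ref{thm:weak}). (3) We locate the number of judges at which the panel becomes as informative as complete human annotation (Theorem~\ref{thm:threshold}). In this setting the ranking found for one judge is reversed. The optimal estimator is a measurement-error correction, and PPI needs a number of human labels polynomial in $N$ to match it in the regime $K\asymp\kappa^{-2}\log N$.

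We borrow three tools. The reduction of a linear functional to a convex program is due to \citet{donoho} and \citet{jn}; see also \citet{pw}. The idea of analyzing such a program through generating functions comes from population recovery \citep{ms,psw}. Our lower bound constructs indistinguishable populations from the $L^2$ extension theorem of \citet{ot}.

\section{Calibration Methods for a Panel of Judges}
\label{sec:method}

\subsection{Problem setup}

An item has a human label $Y\in\{0,1\}$, a latent type $X$, and votes $\hY=(\hY^{(1)},\dots,\hY^{(K)})\in\{0,1\}^K$. The target is $\theta=\E[Y]$. Given $(X,Y)$ the votes are independent, with accuracies
\[
p_j(X,Y)=\Pr(\hY^{(j)}=Y\mid X,Y).
\]
Fix $\kappa\in(0,1)$ and put $q=(1+\kappa)/2$ and $\bq=1-q$. An item is \emph{regular} if $p_j(X,Y)\ge q$ for all $j$, and \emph{exceptional} otherwise. For $\tau\in[0,1)$, the model $\cP(\kappa,\tau)$ consists of all laws under which an item is exceptional with probability at most $\tau$. The law of $(X,Y)$ and the functions $p_j$ are otherwise arbitrary. Thus the judges' errors may be correlated through $X$, the best judge may differ from item to item, and on exceptional items all judges may be wrong together.

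We observe the votes on $N=n+m\ge2$ i.i.d.\ items, and the human labels of $m\ge0$ of them. The minimax error is
\[
\Risk=\inf_{\hat\theta}\ \sup_{P\in\cP(\kappa,\tau)}\bigl\{\E_P(\hat\theta-\theta)^2\bigr\}^{1/2}.
\]
Throughout, we write
\[
S=\sum_{j=1}^K\hY^{(j)},\qquad \rho=(1-\kappa^2)^{K/2},\qquad \eps=\max\{\tau,N^{-1/2}\}.
\]
When $m=0$, no number of judges can push the error below order $\eps$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Imputation and prediction-powered inference}

Given a score $g$ of the votes, the imputation and PPI estimators are
\[
\hat\theta_g=\frac1N\sum_{i=1}^N g(\hY_i),\qquad
\hat\theta_{\mathrm{PPI}}=\hat\theta_g+\frac1m\sum_{i=1}^m\{Y_i-g(\hY_i)\}.
\]
The efficient influence function estimator of \citet{chen} is the PPI estimator with an estimate of $g=\E[Y\mid\hY]$. Let $\err$ be the error probability of majority vote, with random tie-breaking, when all accuracies equal $q$.

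\begin{proposition}
\label{prop:old}
We have $\sqrt{\bq}\,\rho/(2K+2)\le\err\le\rho$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $g$ with values in $[0,1]$, the worst-case bias of $\hat\theta_g$ over $\cP(\kappa,0)$ is at least $\err$.
\item For every fixed real-valued $g$, the worst-case root mean squared error of $\hat\theta_{\mathrm{PPI}}$ is at least $\sqrt{\err/(2m)}$. For $g=\mathbf 1\{S>K/2\}$ it is at most $\sqrt{(\tau+\rho)/m}+N^{-1/2}$.
\end{enumerate}
\end{proposition}

Part (i) covers majority vote, weighted votes, and any calibrated probability carried over from another population. For small $\kappa$, all of them need about $\kappa^{-2}\log N$ judges to reach error $N^{-1/2}$.

\subsection{A Rogan--Gladen estimator for panels}

The classical RG estimator averages a score that is unbiased given $Y$, and this score leaves $[0,1]$. We ask instead for a score $g(S)$ that is nearly unbiased on \emph{every regular item}. Let $P_{y,a}$ be the law of $(Y,S)$ when $Y=y$, $a$ judges have accuracy $q$, and the other $K-a$ are always correct. For any $\eps\in[0,1)$, define
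\begin{equation}
\beta(g)=\max_{y\in\{0,1\},\ 0\le a\le K}\bigl|\E_{P_{y,a}}g(S)-y\bigr|,
\qquad
\Delta(\eps)=\min_{g\in\mathbb R^{K+1}}\bigl\{\beta(g)+\eps\|g\|_\infty\bigr\}.
\label{eq:LP}
\end{equation}
This is a linear program with $O(K)$ variables and constraints.

\begin{proposition}
\label{prop:LP}
Let $g$ solve \eqref{eq:LP} with $\eps=\max\{\tau,N^{-1/2}\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Under every law in $\cP(\kappa,\tau)$, the root mean squared error of $\hat\theta_g$ is at most $3\Delta(\eps)$, and the interval $\hat\theta_g\pm(2+t)\Delta(\eps)$ covers $\theta$ with probability at least $1-2e^{-t^2/2}$.
\item Two laws in $\cP(\kappa,\tau)$ give the same distribution of votes and have means that differ by $\Delta(\tau)$. Hence $\Risk\ge\Delta(\tau)/2$ when $m=0$.
\end{enumerate}
\end{proposition}

The score is not fitted to data, so the guarantee is unaffected by covariate shift or label shift within the model. As an example, take $K=3$ and $q=3/4$. The score
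\[
\bigl(g(0),g(1),g(2),g(3)\bigr)=(5,\,-35,\,117,\,77)/82
\]
has $\beta(g)=5/82\approx0.061$. Majority vote has worst-case bias $0.156$ with three judges and $0.071$ with seven. Under this score, a two-to-one split counts for more than a unanimous vote.

\section{The minimax error via an obstacle problem}
\label{sec:main}

Proposition~\ref{prop:LP} supplies an estimator but gives no information on the size of its error. It remains to ask:
\begin{quote}
\emph{How does the smallest achievable error depend on the number of judges, their quality, and the amount of data?}
\end{quote}
The answer comes from the generating functions $\E[Ys^S]$ and $\E[(1-Y)s^S]$. Regularity limits the size of the first inside the unit circle and of the second outside it. The votes reveal their sum on the circle, to accuracy $\eps$. These constraints correspond to two functions on $\CC\setminus\{0\}$. For $\lambda>0$, let
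\[
w(s)=\begin{cases}\log\max\{|s|,\,|\bq+qs|\},&|s|\le1,\\ \log\max\{1,\,|q+\bq s|\},&|s|\ge1,\end{cases}
\qquad
\ell(s)=-\lambda+\min\{0,\log|s|\}.
\]
Call a continuous function $u$ on $\CC\setminus\{0\}$ \emph{admissible} if $\ell\le u\le w$ and $u$ is subharmonic on the set $\{u>\ell\}$. Define
\[
I(\kappa,\lambda)=-\sup\{u(1):u\text{ is admissible}\}.
\]

\begin{theorem}[Exact exponent]
\label{thm:obstacle}
For all $\kappa\in(0,1)$, $K\ge4$ and $\eps\in(0,1)$, with $\lambda=K^{-1}\log(1/\eps)$,
\[
\frac{c\,\bq^{\,2}}{K^3}\;e^{-KI(\kappa,\lambda)}\ \le\ \Delta(\eps)\ \le\ \frac{CK(1+\lambda)}{\bq}\;e^{-KI(\kappa,\lambda)}.
\]
\end{theorem}

For weak judges the obstacle problem can be solved to first order. Define
\begin{equation}
\cE(\alpha,r)=\int_0^\alpha\sqrt{\bigl(r^2-\pi^2t^2/4\bigr)_+}\;dt,
\qquad
\frac1{r_\star}=\frac1{\sqrt{2\lambda}}+\frac1\pi\log\frac1\kappa,
\qquad
A(\eps)=K\,\cE(\kappa,r_\star),
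\label{eq:A}
\end{equation}
where again $\lambda=K^{-1}\log(1/\eps)$.

\begin{theorem}[Closed form and the value of human labels]
\label{thm:weak}
As $\kappa\to0$, we have $I(\kappa,\lambda)/\cE(\kappa,r_\star)\to1$ uniformly in $\lambda>0$. Moreover, for every $\delta\in(0,1)$ there is $\kappa_0>0$ such that for all $\kappa\le\kappa_0$, $K\ge4$, $\tau$, $n$ and $m$,
\begin{equation}
K^{-C}e^{-\delta A(\eps_-)}\min\Bigl\{e^{-A(\eps_-)},\ \frac{\rho}{\sqrt m}\Bigr\}
\ \le\ \Risk\ \le\ K^{C}e^{-(1-\delta)A(\eps)},
\label{eq:main}
\end{equation}
where $\eps=\max\{\tau,N^{-1/2}\}$ and $\eps_-=\max\{\tau,(\rho/N)^{1/2}\}$. The estimator in Proposition~\ref{prop:LP} attains the upper bound.
\end{theorem}

If $\tau\ge N^{-1/2}$, then $\eps_-=\eps$, and \eqref{eq:main} becomes
\[
\log\frac1{\Risk}=(1+o(1))\,A(\eps)+O(\log K)\qquad\text{for all } m\le\rho^2e^{2A(\eps)}.
\]
The same holds for every $\tau\ge0$ when $K\kappa^2=o(\log(1/\eps))$, because $1\le A(\eps_-)/A(\eps)\le\log\eps_-/\log\eps$. Here and in the rest of this section, $o(1)$ refers to $\kappa\to0$, and we suppress powers of $K$.

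\paragraph{With many judges, the exponent follows a semicircle law.}
Suppose that $K\gg\log(1/\eps)\log^2(1/\kappa)$, so that the first term of $1/r_\star$ dominates. Then
\begin{equation}
e^{-A(\eps)}=\eps^{(1+o(1))\Psi(x)},\qquad
\Psi(x)=\frac2\pi\Bigl(\arcsin x+x\sqrt{1-x^2}\Bigr),\qquad
x^2=\min\Bigl\{1,\frac{\pi^2K\kappa^2}{8\log(1/\eps)}\Bigr\}.
\label{eq:semicircle}
\end{equation}
For $x<1$, the best imputation estimator has error $\eps^{4x^2/\pi^2}$. Its exponent is quadratic in $x$, while the optimal exponent is linear in $x$ near zero. For example, when $\eps=N^{-1/2}$ and $K=\pi^{-2}\kappa^{-2}\log N$, majority vote has error about $N^{-0.05}$ and the optimal score has error about $N^{-0.30}$.

\paragraph{The mean can be recovered when the labels cannot.}
Suppose that $\tau=0$ and the distribution of the votes is known. The widest identified set for $\theta$ has length between $\Delta(0)$ and $2\Delta(0)$. Since $\Delta(\eps)\downarrow\Delta(0)$ as $\eps\downarrow0$, and $\Delta(0)\le\Delta(e^{-K})$, the two theorems give
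\[
\Delta(0)=\exp\Bigl\{-(\pi+o(1))\frac{K\kappa}{\log(1/\kappa)}\Bigr\}.
\]
Thus $\kappa^{-1}$ judges, up to logarithmic factors, pin down $\theta$. With so few judges, majority vote may be barely better than a coin flip. If all judges had the same accuracy on each item, the exponent would be $(1+o(1))K\kappa$ \citep{ey}. The factor $\pi^{-1}\log(1/\kappa)$ is therefore the exact price of distinct error rates.

\paragraph{PPI is not optimal for panels.}
By Proposition~\ref{prop:old}, PPI with any fixed score needs about $\rho\,e^{2A}$ human labels to match the label-free estimator. By Theorem~\ref{thm:weak}, no method improves the exponent with fewer than $\rho^2e^{2A}$. In the example above, these numbers are about $N^{0.56}$ and $N^{0.51}$. This does not conflict with the efficiency bound of \citet{chen}, which concerns the unrestricted model for $(Y,\hY)$.

\section{Beyond exponents: Efficiency without Human Labels}
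\label{sec:threshold}

By \eqref{eq:semicircle}, the error reaches $\eps^{1-o(1)}$ at $x=1$. Just past this point, the remaining losses disappear. Let $\bar Y_N$ be the average of the human labels of all $N$ items, whether observed or not.

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Fix $\delta\in(0,1)$ and a sufficiently small $\kappa$, depending on $\delta$. Let $N\to\infty$ with $\tau=N^{-1/2}/\log N$, and put
\[
K^\star=\frac{4}{\pi^2}\,\frac{\log N}{\kappa^2}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $K=\lceil(1+\delta)K^\star\rceil$, there are scores $g$ with $\max_k|g(k)-\mathbf 1\{k>K/2\}|\to0$ such that
\[
\sup_{P\in\cP(\kappa,\tau)}N\,\E_P\bigl(\hat\theta_g-\bar Y_N\bigr)^2\to0.
\]
In particular, $\sqrt N(\hat\theta_g-\theta)\xrightarrow{d}\mathcal N(0,\theta(1-\theta))$ for each fixed $\theta$.
\item If $K\le(1-\delta)K^\star$ and $m\le N^{0.59}$, then $\Risk\ge N^{-1/2+c_\delta}$ for some $c_\delta>0$ and all large $N$.
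\end{enumerate}
\end{theorem}

Larger panels are covered by discarding judges. In part (i), the usual binomial confidence interval is asymptotically valid, exactly as if humans had labeled every item. Majority vote with $K^\star$ judges has bias about $N^{-2/\pi^2}\approx N^{-0.20}$, and a vanishing perturbation of its score reduces this bias to $o(N^{-1/2})$. The score is computed from \eqref{eq:LP} with the penalty centered at majority vote.

\section{Discussion}
\label{sec:discussion}

We characterized how well a panel of judges can estimate a mean when the error rates vary across items and judges. The optimal estimator extends the Rogan--Gladen correction. Its scores leave $[0,1]$, and this allows errors to cancel across items in a way that calibrated probabilities cannot reproduce.

The guarantees depend on known bounds $\kappa$ and $\tau$. PPI needs neither, and it remains the safe choice when a panel may be systematically wrong on an unknown share of items. The closed form \eqref{eq:A} is a weak-judge limit, and our bounds approach it only at a logarithmic rate. The near-quadratic saving in the number of judges also requires a very small $\eps$. For a given panel one should solve \eqref{eq:LP}, whose guarantee holds in finite samples. We have not evaluated the method on data.

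Two ranges remain open. When $\tau$ is polynomially smaller than $N^{-1/2}$ and $K\kappa^2$ is of order $\log N$, the exponents in \eqref{eq:main} agree only up to a constant factor. In particular, we do not claim that the constant $4/\pi^2$ is necessary when $\tau=0$. We also do not determine the exact exponent for $m>\rho^2e^{2A}$, where a combination of the two corrections may improve on both. Unequal bounds on sensitivity and specificity, and ordinal ratings, are further natural extensions.

\clearpage
\appendix
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Proofs of Propositions and Theorems}

\subsection{Proof of Proposition~\ref{prop:old}}
\begin{proof}
The Chernoff bound gives $\Pr\{\Bin(K,q)\le K/2\}\le(4q\bq)^{K/2}=\rho$. The central binomial coefficient is at least $2^K/(K+1)$, so
\begin{equation}
\Pr\{\Bin(K,q)=\lfloor K/2\rfloor\}\ge\sqrt{\bq}\,\rho/(K+1).
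\label{eq:central}
\end{equation}
This proves the bounds on $\err$.

Let $Q_y$ be the law of the votes when $Y\equiv y$ and all accuracies equal $q$. If $0\le g\le1$, the absolute biases under $Q_1$ and $Q_0$ add up to $\E_{Q_1}(1-g)+\E_{Q_0}g\ge\sum\min\{Q_0,Q_1\}=2\,\err$. This proves (i).

Under the equal mixture of these two populations, conditioning on the votes gives
\[
\Var(\hat\theta_{\mathrm{PPI}})\ge m^{-1}\E[\Var(Y\mid\hY)]\ge\err/(2m).
\]
Finally, $\hat\theta_{\mathrm{PPI}}$ is unbiased, and for majority vote its two terms have variances at most $1/N$ and $(\tau+\rho)/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:LP}}
\begin{proof}
\textbf{Step 1: Error of the estimator.}
The quantity $\E[g(S)\mid X,Y]-Y$ is affine in each accuracy $p_j$. On $[q,1]^K$ its absolute value is therefore largest at a vertex, where it is at most $\beta(g)$. Since $\beta(g)+\|g\|_\infty\ge1$, we have $\Delta(\eps)\ge\eps$. The bias of $\hat\theta_g$ is thus at most $\beta(g)+\tau(1+\|g\|_\infty)\le2\Delta(\eps)$. Also $\|g\|_\infty/\sqrt N\le\Delta(\eps)$. Part (i) follows, using Hoeffding's inequality for the interval.

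\paragraph{Step 2: Duality.}
For real weights $\nu=(\nu_{y,a})$, define
\begin{equation}
F_1(s)=\sum_{a=0}^K\nu_{1,a}\,s^{K-a}(\bq+qs)^a,\qquad
F_0(s)=\sum_{a=0}^K\nu_{0,a}\,(q+\bq s)^a,\qquad H=F_1+F_0.
\label{eq:pair}
\end{equation}
Write $F_{y,k}$ and $H_k$ for the coefficients of $s^k$. The signed measure $\Pi=\sum\nu_{y,a}P_{y,a}$ gives mass $F_{y,k}$ to $(Y,S)=(y,k)$. Call the pair $(F_1,F_0)$ \emph{feasible} if $\sum|\nu_{y,a}|\le1$ and $\sum|H_k|\le\eps$.

We have $\beta(g)=\max_{\|\nu\|_1\le1}\{F_1(1)-\sum_kg(k)H_k\}$. Hence, for any score $g_0$, linear programming duality gives
\begin{equation}
\min_g\bigl\{\beta(g)+\eps\|g-g_0\|_\infty\bigr\}=\max_{\text{feasible}}\Bigl\{F_1(1)-\sum_kg_0(k)H_k\Bigr\}.
\label{eq:dual}
\end{equation}
In particular, $\Delta(\eps)=\max_{\text{feasible}}F_1(1)$.

\paragraph{Step 3: Indistinguishable populations.}
Here and below, a law of $(Y,S)$ defines a law of $(Y,\hY)$ by placing the votes in uniformly random order. Mixtures of the $P_{y,a}$ are then realized by regular items, and any law can be realized by exceptional items. Take an optimal pair for $\eps=\tau$, and let
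\[
P_\pm=\frac12\sum_{y,a}(|\nu_{y,a}|\pm\nu_{y,a})P_{y,a}+\frac12\sum_k(|H_k|\mp H_k)\,\delta_{(0,k)}
+\Bigl(1-\frac12\|\nu\|_1-\frac12\sum_k|H_k|\Bigr)P_{0,0},
\]
where $\delta_{(0,k)}$ is a point mass. Both are probability laws, and the middle sum has mass at most $\tau$. They have the same marginal for $S$, and their means differ by $F_1(1)=\Delta(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obstacle}}

We use the following one-variable form of the Ohsawa--Takegoshi theorem. It is the case of a single point in \citet[Theorem~2.2 and Section~3.9]{gz}.

\begin{lemma}
\label{lem:OT}
Let $\Omega\subset\CC$ be open with $1\in\Omega$, and let $\phi$ be positive and continuous on $\Omega$ with $\log\phi$ subharmonic. There is a holomorphic function $\Phi$ on $\Omega$ with $\Phi(1)=\phi(1)$ and
\[
\int_\Omega|\Phi|^2\phi^{-2}(1+|s-1|^2)^{-2}\le C,
\]
where the integral is with respect to area.
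\end{lemma}

\begin{proof}[Proof of the theorem]
Put $W=e^{Kw}$ and $J=e^{K\ell}=\eps\min\{1,|s|\}^K$. From the definitions, $w(s)=\log|s|+w(1/s)$, $J\le W$, and
\begin{equation}
(\bq/2)^K\max\{1,|s|\}^K\le W(s)\le\max\{1,|s|\}^K.
\label{eq:W}
\end{equation}

\paragraph{Step 1: From a feasible pair to an admissible function.}
Let $(F_1,F_0)$ be feasible. Then $|F_1|\le W$ for $|s|\le1$, and $|F_0|\le W$ for $|s|\ge1$. On the annulus $1\le|s|\le e^{1/K}$ we have $|F_1|\le e$ and $|F_1+F_0|\le e\eps$. Set $\eta=1/\{K(1+\lambda)\}\le1/4$ and
\[
f_1=|F_1|^{1-\eta},\qquad f_0=|F_0|^{1-\eta}\bigl(e^{-1/2}|s|^K\bigr)^\eta.
\]
Let $f$ equal $f_1$ for $|s|\le1$, $\max\{f_1,f_0\}$ in the open annulus, and $f_0$ for $|s|\ge e^{1/K}$. By \eqref{eq:W} and $K\eta\le1$, we have $f\le2W/\bq$. Away from the two boundary circles, $f$ is continuous and $\log f$ is subharmonic.

Consider a point on a boundary circle. If $\max\{|F_1|,|F_0|\}\ge20\eps/\eta$ there, then $\bigl|\log|F_0/F_1|\bigr|<\eta/2$. In that case $f_1>f_0$ if the point is on the inner circle, and $f_0>f_1$ if it is on the outer circle. So $f$ coincides with a single one of the two functions near the point. Otherwise, since $\eps^{-\eta}\le e$, both $f_1$ and $f_0$ are less than $100\eps/\eta$ near the point, while $J=\eps$ at the point. It follows that
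\[
u=K^{-1}\log\max\{J,\ \bq\eta f/100\}
\]
is admissible. For $0<|s|\le1$ we have $|F_1|\le1$, hence $|F_1|\le f_1$ and
\begin{equation}
|F_1(s)|\le100\,\bq^{-1}K(1+\lambda)\,e^{Ku(s)}.
\label{eq:glue}
\end{equation}
Taking $s=1$ proves the upper bound.

\paragraph{Step 2: Smoothing an admissible function.}
As functions of $\log s$, $\ell$ is $1$-Lipschitz and $w$ is $2$-Lipschitz. To see the latter, note that $q|s|/|\bq+qs|\le1$ wherever $|\bq+qs|\ge|s|$, and use the symmetry of $w$. Given an admissible $u$, let
\[
u^*(s)=\max_{\zeta\in\CC}\{u(se^\zeta)-3|\zeta|\}.
\]
The expression in braces is at most $w(s)-|\zeta|$. So the maximum is attained, $u\le u^*\le w$, and $u^*$ is $3$-Lipschitz in $\log s$. If $u^*(s)>\ell(s)$ and $\zeta$ is a maximizer, then $u(se^\zeta)>\ell(se^\zeta)$. The function $u(\cdot\,e^\zeta)-3|\zeta|$ is then subharmonic near $s$ and touches $u^*$ from below at $s$. Thus $u^*$ satisfies the local sub-mean inequality at $s$, and $u^*$ is admissible. Put $\phi=e^{Ku^*}$.

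We will construct a feasible pair with
\begin{equation}
F_1(1)+\eps\ge c\,\bq^{\,2}K^{-3}\phi(1).
\label{eq:value}
\end{equation}
Since $\Delta(\eps)\ge\eps$, this proves the lower bound. If $\phi(1)\le e^2\eps$, the zero pair suffices, so assume otherwise.

\paragraph{Step 3: An almost holomorphic function.}
Apply Lemma~\ref{lem:OT} on $\Omega=\{\phi>J\}$, and let $\chi=\min\{1,(\log(\phi/J)-1)_+\}$. Then $\chi(1)=1$, and $\chi\Phi$, extended by zero, is locally Lipschitz on $\CC\setminus\{0\}$. If $\phi(s)\ge eJ(s)$, the disk of radius $|s|/(10K)$ around $s$ lies in $\Omega$, and $\phi$ varies on it by a bounded factor. The mean value inequality on this disk gives
\[
|\Phi(s)|\le CK(|s|+|s|^{-1})\,\phi(s).
\]
We have $|\bar\partial\chi|\le CK/|s|$, and $\bar\partial\chi$ vanishes outside $\{eJ\le\phi\le e^2J\}$. Therefore $\psi=\bar\partial(\chi\Phi)$ satisfies
\[
|\psi(s)|\le CK^2\eps\min\{1,|s|^{K-2}\}.
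\]

\paragraph{Step 4: Two polynomial corrections.}
For $d\in\{2,K-2\}$, let
\[
\mathcal C_d(s)=\frac{s^d}\pi\int_\CC\frac{\psi(\zeta)\,\zeta^{-d}}{s-\zeta},
\]
where the integral is with respect to area in $\zeta$. Since $K\ge4$, the numerator is at most $CK^2\eps\min\{1,|\zeta|^{-2}\}$ in modulus. Hence $|\mathcal C_d(s)|\le CK^2\eps|s|^d$ and $\bar\partial\mathcal C_d=\psi$. The function $\chi\Phi-\mathcal C_d$ is therefore holomorphic on $\CC\setminus\{0\}$. By Lemma~\ref{lem:OT} and \eqref{eq:W}, it is square integrable against $(1+|s|)^{-2K-4}$. So its singularity at zero is removable, and it is a polynomial of degree at most $K$.

Set $F_1=\chi\Phi-\mathcal C_{K-2}$ and $F_0=\mathcal C_2-\chi\Phi$. Then
\begin{equation}
|F_1|\le CK^2|s|^{-2}\phi\quad(|s|\le1),\qquad
|F_0|\le CK^2|s|^{2}\phi\quad(|s|\ge1).
\label{eq:Fbound}
\end{equation}
In addition, $|F_1+F_0|\le CK^2\eps$ on the unit circle, and $|F_1(1)-\phi(1)|\le CK^2\eps$.

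\paragraph{Step 5: Feasibility.}
Expand $F_1$ and $F_0$ as in \eqref{eq:pair}. The $\nu_{0,a}$ are the coefficients of $F_0$ in the variable $q+\bq s$. On the circle $|q+\bq s|=1$ we have $1\le|s|\le2/\bq$ and $W=1$. Cauchy's estimate and \eqref{eq:Fbound} give $|\nu_{0,a}|\le CK^2/\bq^{\,2}$. The same argument applied to $s^KF_1(1/s)$ bounds $|\nu_{1,a}|$. Likewise $|H_k|\le CK^2\eps$. Replace all coefficients by their real parts and divide by $CK^3/\bq^{\,2}$. The resulting pair is feasible and satisfies \eqref{eq:value}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
Write $R=\sqrt{2\lambda}$ and $L=\log(1/\kappa)$. All $o(1)$ terms refer to $\kappa\to0$ and are uniform in $R$. The function $\cE$ is nondecreasing in each argument and homogeneous of degree two. Changing its arguments by factors $1+o(1)$ therefore changes its value by a factor $1+o(1)$.

\paragraph{Step 1: Change of variable.}
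Let $s=(1+iz)/(1-iz)$ with $z=x+iy$, so that the unit circle becomes the real line and $s=1$ becomes $z=0$. Put $\tilde u(z)=u(s)+\log|1-iz|$. The obstacles become
\[
\tilde\ell=b-\frac{R^2}2,\qquad
\tilde w=\max\Bigl\{b,\ \frac12\log\bigl(1-2\kappa|y|+\kappa^2|z|^2\bigr)\Bigr\},\qquad
b=\frac12\log\bigl(1-2|y|+|z|^2\bigr).
\]
If $u$ is admissible, then $\tilde u$ is subharmonic off the real line. Indeed, where it touches $\tilde\ell$, it lies above a harmonic function with the same value, and the points $\pm i$ are removable because $\tilde u$ is bounded above near them.

We have $\tilde w\le|z|^2/2$ everywhere. On the two tangent disks $\DD_\pm=\{q|z|^2\le\pm y\}$, the second term of $\tilde w$ is the larger one, and so
\begin{equation}
\tilde w\le-\kappa|y|+\kappa^2|z|^2/2\le-\kappa|y|/(1+\kappa)\qquad\text{on }\DD_\pm.
\label{eq:wup}
\end{equation}
Also $\tilde w\ge\log(1-\kappa|y|)$ for $|y|\le2$, and $\tilde w\ge0$ for $|y|\ge2$. Hence
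\begin{equation}
\tilde w\ge-\kappa|y|/(1-2\kappa)\qquad\text{everywhere.}
\label{eq:wlow}
\end{equation}

\paragraph{Step 2: A comparison function.}
For $\xi\ge0$, let $h_\xi(z)=|\mathrm{Re}\sqrt{\xi^2-z^2}|$. It vanishes at real points with $|x|\ge\xi$ and is positive and harmonic elsewhere, so it is subharmonic. We have
\begin{equation}
2h_\xi^2=|\xi^2-z^2|+\xi^2-x^2+y^2,\qquad |\xi^2-z^2|^2=(|z|^2-\xi^2)^2+4\xi^2y^2.
\label{eq:h}
\end{equation}
In particular, $h_\xi(z)\ge\max\{|y|,h_\xi(x)\}$. Following the representation of equilibrium potentials in \citet{br}, we superpose these functions:
\[
\Lambda(z)=\Lambda_{\alpha,r}(z)=\int_0^\alpha h_{\xi(t)}(z)\,dt,\qquad \xi(t)=\sqrt{(r^2-\pi^2t^2/4)_+}.
\]
Then $\Lambda$ is subharmonic, $\Lambda(0)=\cE(\alpha,r)$, and $\Lambda(z)\ge\max\{\alpha|y|,\Lambda(x)\}$. It is harmonic except at real points with $|x|\ge\xi(\alpha)$. For real $x$, the area of a quarter ellipse gives $\int_0^\infty h_{\xi(t)}(x)\,dt=(r^2-x^2)_+/2$. Hence
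\begin{equation}
\Lambda(x)\le\frac{(r^2-x^2)_+}2,\ \text{ with equality if }|x|\ge\xi(\alpha);\qquad
\Lambda(0)-\Lambda(x)\le\frac{x^2}2.
\label{eq:Lambda}
\end{equation}

\paragraph{Step 3: Admissible functions are small between the disks.}
Let $u$ be admissible and let $T=\max\{1,1/R\}$. In the variable $v=1/z=v_1+iv_2$, the complement of $\DD_+\cup\DD_-$ is the strip $|v_2|<q$. On the half-strip $v_1>T$ we have $|z|\le R$, so $\tilde\ell\le0$. Thus $\max\{\tilde u,0\}$ is bounded and subharmonic there. It vanishes on the horizontal sides by \eqref{eq:wup}, and it is at most $T^{-2}/2$ on the vertical side. The harmonic measure of the vertical side is
\[
\frac2\pi\arctan\frac{\cos(\pi v_2/2q)}{\sinh(\pi(v_1-T)/2q)}\le\frac4\pi\,e^{-\pi(v_1-T)/(2q)}.
\]
The half-strip $v_1<-T$ is treated in the same way. Define $r$ by
\[
1/r=T+1+(2q/\pi)(L+2\log L).
\]
Then $r\le R$, $r=(1+o(1))r_\star$, and $1/r\le CTL$. A point with $|z|=r$ outside the disks has $|v_1|\ge1/r-1$, so at such a point
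\begin{equation}
\tilde u(z)\le T^{-2}L^{-2}\kappa\le C\kappa r^2.
\label{eq:cusp}
\end{equation}

\paragraph{Step 4: The upper bound.}
Let $0<\alpha\le\kappa/(1+\kappa)$. Let $G$ be the union of $\{|z|<r\}$ and the interiors of $\DD_\pm$. On $\partial G$ we have $|z|\ge r$ and $|y|\le|z|^2$. At such points, for $\xi\le r$, \eqref{eq:h} gives
\[
h_\xi^2-y^2\le\min\Bigl\{\xi|y|,\ \frac{\xi^2y^2}{|z|^2-\xi^2}\Bigr\}.
\]
Using the first bound for $|z|\le2r$ and the second for $|z|\ge2r$, we get $h_\xi\le|y|+2r^{3/2}$. So $\Lambda\le\alpha|y|+2\alpha r^{3/2}$ on $\partial G$. Combine this with \eqref{eq:wup} on $\partial\DD_\pm$, and with \eqref{eq:cusp} and $|y|\le r^2$ on the rest of $\partial G$. The result is
\begin{equation}
\tilde u+\Lambda_{\alpha,r}\le C(\alpha r^{3/2}+\kappa r^2)
\label{eq:compare}
\end{equation}
on $\partial G$. At real points of $G$, \eqref{eq:Lambda} gives $\tilde\ell+\Lambda\le(r^2-R^2)/2\le0$. So $\tilde u+\Lambda$ is subharmonic wherever it is positive in $G$. By the maximum principle, \eqref{eq:compare} holds throughout $G$.

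Take $z=0$ and $\alpha=\min\{\kappa/(1+\kappa),2r/\pi\}$. Then $\Lambda(0)=\cE(\kappa/(1+\kappa),r)\ge\alpha r/2$. Since $r\to0$, the right side of \eqref{eq:compare} is $o(\alpha r)$. Hence $I(\kappa,\lambda)\ge(1-o(1))\cE(\kappa,r_\star)$.

For $\lambda\le1$, the upper bound in \eqref{eq:main} now follows from Proposition~\ref{prop:LP} and Theorem~\ref{thm:obstacle}. For $\lambda>1$, use $\Delta(\eps)\le\Delta(e^{-K})$ and $A(e^{-K})=(1-o(1))A(\eps)$.

\paragraph{Step 5: A matching admissible function when $R\le L^{-2}$.}
In Steps 5--7, let $\alpha=\kappa/(1-2\kappa)$, and choose $r$ and $T$ anew. By \eqref{eq:wlow}, $-\Lambda\le-\alpha|y|\le\tilde w$.

If $R\le L^{-2}$, take $r^2=e^{R^2}-1$, so that $r=(1+o(1))r_\star$, and set $\tilde u=\max\{\tilde\ell,-\Lambda\}$. At the real points where $\Lambda$ may fail to be harmonic, \eqref{eq:Lambda} gives
\[
-\Lambda(x)=-\frac{(r^2-x^2)_+}2\le\frac12\log\frac{1+x^2}{1+r^2}=\tilde\ell(x).
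\]
So $\tilde u$ is subharmonic wherever it exceeds $\tilde\ell$. It equals $\tilde\ell$ near $z=\infty$, which is the point $s=-1$. Thus $u$ is admissible.

\paragraph{Step 6: A matching admissible function when $R>L^{-2}$.}
In this case we cover the singularities of $\Lambda$ by a third function. Let $\gamma(v)=\log|\coth(\pi v/2)|$ be the Green function of the strip $|v_2|<1/2$ with pole at zero. Extended by zero, it is subharmonic off the origin. In the strip, with $v=1/z$,
\begin{equation}
\gamma(v)\le\frac12\log\Bigl(1+\frac{1-2|v_2|}{|v|^2}\Bigr)=b(z),\qquad
\int_{\mathbb R}\gamma\,dv_1=\frac\pi2(1-2|v_2|),\qquad
\gamma(v_1)\ge2e^{-\pi|v_1|}.
\label{eq:green}
\end{equation}
The first inequality compares $\gamma$ with the Green functions of the two half-planes whose intersection is the strip. With a small absolute constant $c_0$, define
\[
\begin{cases}
T=0,\quad B(z)=\gamma(v)/2,&\text{if }R\ge1/3,\\[2pt]
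T=1/R-2,\quad B(z)=c_0R^3\int_{-T}^T\gamma(v-t)\,dt,&\text{if }R<1/3.
\end{cases}
\]
Then $B$ is continuous in $z$, and it is subharmonic except at real points with $|x|\ge1/T$. If $T=0$ there are no such points. We need three further properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{$B\le b$ in the strip.} This is immediate for $R\ge1/3$. For $R<1/3$ we have $T>1$. Use the second relation in \eqref{eq:green} when $|v_1|\le2T$, and the first relation with $|v-t|\ge|v|/2$ when $|v_1|\ge2T$. In both cases the integral is at most $CT^2(1-2|v_2|)/(1+|v|^2)\le2CT^2b$. Since $R^3T^2\le1$, the claim holds for small $c_0$.
\item \emph{If $R<1/3$ and $x$ is real with $|x|\ge1/T$, then $0\le B\le\tilde\ell$.} Indeed, $B\le\pi c_0R^3/2$, while $\tilde\ell(x)\ge\frac12(1+T)^{-2}-\frac12R^2\ge R^3$.
\item \emph{If $x$ is real with $r_0\le|x|<1/T$, where $1/r_0=T+(L-7\log L)/\pi$, then $B>2\alpha$.} By the third relation in \eqref{eq:green} and $R>L^{-2}$, we have $B\ge cL^{-6}e^{-\pi(1/r_0-T)}=c\kappa L$.
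\end{enumerate}
Take $r^2=r_0^2+\pi^2\alpha^2/4$. Then $\xi(\alpha)=r_0$, and $r=(1+o(1))r_\star$ because $r_0\ge cL^{-2}$. Set
\[
\tilde u=\max\{\tilde\ell,\ -\Lambda,\ B-2\alpha\}.
\]
In the strip, $B-2\alpha\le\tilde w$ by (a). Outside it, $B=0$ and $|y|\le2$, so the same holds by \eqref{eq:wlow}. At real points with $|x|\ge1/T$ we have $\tilde u=\tilde\ell$ by (b). Near real points with $r_0\le|x|<1/T$, the term $-\Lambda\le0$ is inactive by (c). At all other points, both $-\Lambda$ and $B$ are subharmonic. Finally, $\tilde u=\tilde\ell$ near $z=\infty$, because $B\le\frac12\log|z|+O(1)$ there. Thus $u$ is admissible.

\paragraph{Step 7: Value and growth.}
Write $\cE=\cE(\alpha,r)=(1+o(1))\cE(\kappa,r_\star)$. In both constructions $u(1)\ge-\cE$. With Step 4, this proves $I(\kappa,\lambda)/\cE(\kappa,r_\star)\to1$.

Let $\sigma=(|1+iz|+|1-iz|)/2$, so that $\log\sigma\ge\max\{b,\frac12\log(1+x^2)\}$. By \eqref{eq:Lambda} and the inequality $t\le\frac12\log(1+2t)+t^2$,
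\[
-\Lambda(z)\le-\cE+\min\{x^2/2,\cE\}\le-\cE+\cE^2+\log\sigma.
\]
Moreover, $\tilde\ell\le-R^2/2+\log\sigma$ with $R^2/2\ge\cE(\kappa,r_\star)$, and $B-2\alpha\le-\cE+\log\sigma$. Since $\sigma/|1-iz|=(1+|s|)/2$, we conclude that
\begin{equation}
e^{Ku(1)}\ge e^{-(1+o(1))A},\qquad e^{Ku(s)}\le D\Bigl(\frac{1+|s|}2\Bigr)^K,\qquad D=e^{-(1-o(1))A}.
\label{eq:growth}
\end{equation}
The function $\log(1+|s|)$ is $1$-Lipschitz in $\log s$. So \eqref{eq:growth} also holds for the smoothed function $\phi=e^{Ku^*}$ in the proof of Theorem~\ref{thm:obstacle}.

\paragraph{Step 8: A perturbation that human labels detect slowly.}
Apply the construction with $\eps_-$ in place of $\eps$, so that $A=A(\eps_-)$ and $D\ge\eps_-$. Let $(F_1,F_0)$ be the resulting feasible pair from the proof of Theorem~\ref{thm:obstacle}, and let $\Pi$ be its signed measure. By \eqref{eq:Fbound} and \eqref{eq:growth} on the unit circle, $|F_{1,k}|\le K^CD$ for all $k$. For $k\le K/2$, use Cauchy's estimate at radius $\max\{k,1\}/(K-k)\in[1/K,1]$, together with $K^K/\{k^k(K-k)^{K-k}\}\le(K+1)\binom Kk$. This gives
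\[
|F_{1,k}|\le K^CD\,2^{-K}\binom Kk\qquad(k\le K/2).
\]

Let $\bar P$ be the uniform mixture of the $2K+2$ laws $P_{y,a}$. A running count of errors that ends at or above $K-k$ must pass through $K-k$. Therefore
\[
(2K+2)\,\bar P(1,k)=\sum_{a=0}^K\Pr\{\Bin(a,\bq)=K-k\}\ge\Pr\{\Bin(K,q)\le k\}.
\]
The right side is always at least $\binom Kkq^k\bq^{K-k}$. By \eqref{eq:central}, it is at least $K^{-C}\rho$ for $k\ge\lfloor K/2\rfloor$. Symmetric bounds hold for $F_0$ and $\bar P(0,\cdot)$. Since $\sum_k4^{-K}\binom Kkq^{-k}\bq^{\,k-K}=\rho^{-2}$, we obtain
\begin{equation}
\sum_{y,k}\frac{\Pi(y,k)^2}{\bar P(y,k)}\le K^CD^2\rho^{-2}.
\label{eq:chi}
\end{equation}

\paragraph{Step 9: Two hypotheses.}
Let $0<\omega\le1/(4K+4)$. We distinguish two cases.

If $\eps_-=\tau$, let $\Gamma$ put mass $-H_k$ at $(\mathbf 1\{k>K/2\},k)$ for each $k$, and additional masses $2\tau$ at $(1,\lfloor K/2\rfloor)$ and $-2\tau$ at $(0,\lfloor K/2\rfloor)$. Its total variation satisfies $\|\Gamma\|\le5\tau$. Define
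\[
P_\pm=(1-\omega\|\Gamma\|)\bar P+\omega|\Gamma|\pm\omega(\Pi+\Gamma).
\]
The weights on the $P_{y,a}$ are nonnegative, and the remaining part $\omega(|\Gamma|\pm\Gamma)$ has mass at most $\tau$. So $P_\pm\in\cP(\kappa,\tau)$. They have the same marginal for $S$, and their means differ by at least $2\omega\{F_1(1)+\eps_-\}$.

If $\eps_-=(\rho/N)^{1/2}$, let $\Gamma=-H(1)P_{0,0}$ and $P_\pm=\bar P\pm\omega(\Pi+\Gamma)$. These laws belong to $\cP(\kappa,0)$, and their means differ by $2\omega|F_1(1)|$. The marginal of $S$ under $\bar P$ is at least $K^{-C}\rho$ everywhere. So the marginals of $S$ under $P_\pm$ have squared Hellinger distance at most $K^C\omega^2\eps_-^2/\rho=K^C\omega^2/N$.

In both cases $\|\Gamma\|\le5D$, and $\bar P\ge K^{-C}\rho$ on the support of $\Gamma$. By \eqref{eq:chi}, the squared Hellinger distance between $P_+$ and $P_-$ is at most $K^C\omega^2D^2/\rho^2$. Choose
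\[
\omega=K^{-C'}\min\{1,\ \rho/(D\sqrt m)\}
\]
with a large absolute constant $C'$. Then the two laws of the entire sample have squared Hellinger distance at most $1/4$. By Le Cam's two-point inequality, $\Risk$ is at least a constant times the difference of the means. In the second case we also use $\Risk\ge cN^{-1/2}\ge c\eps_-$, which holds even with perfect judges. With \eqref{eq:value}, both cases give
\[
\Risk\ge c\,\omega\{F_1(1)+\eps_-\}\ge K^{-C}\phi(1)\min\{1,\ \rho/(D\sqrt m)\}.
\]
By \eqref{eq:growth}, this is the lower bound in \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
Below, $c_\delta$ denotes positive constants that depend only on $\delta$.

\paragraph{Step 1: Centering at majority vote.}
For part (i), let $\eps=N^{-1/2}$ and $g_0(k)=\mathbf 1\{k>K/2\}$. Let $g$ attain the minimum in \eqref{eq:dual}. Then
\begin{equation}
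\beta(g)+\eps\|g-g_0\|_\infty=\max_{\text{feasible}}\Bigl\{\sum_{k\le K/2}F_{1,k}-\sum_{k>K/2}F_{0,k}\Bigr\}.
\label{eq:centered}
\end{equation}
The pair $(s^KF_0(1/s),s^KF_1(1/s))$ is feasible whenever $(F_1,F_0)$ is. It therefore suffices to bound $|F_{1,k}|$ for $k\le K/2$. Let $u$ be the admissible function in \eqref{eq:glue}.

\paragraph{Step 2: A bound on a circle.}
We have $R^2=K^{-1}\log N\le\pi^2\kappa^2/\{4(1+\delta)\}$, and $R\ge\kappa$ for large $N$. Take $r$ as in Step 3 of the proof of Theorem~\ref{thm:weak}, so that $r=(1-o(1))R$ as $\kappa\to0$. Put $\alpha=\kappa/(1+\kappa)$ and $y_0=\alpha-2r/\pi$. For small $\kappa$ we have $c_\delta\kappa\le y_0\le\kappa$. Since $h_0=|y|$,
\begin{equation}
\Lambda_{\alpha,r}(z)\ge(r^2-x^2)/2+y_0|y|.
\label{eq:excess}
\end{equation}
Parametrize the circle $|s|=e^{-2y_0}$ by $s=e^{2i\zeta}$, with $\zeta=t+iy_0$ and $|t|\le\pi/2$. Then $z=\tan\zeta$ and $u(s)+y_0=\tilde u(z)+\log|\cos\zeta|$.

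If $|t|\le2R$, then $z=\zeta+O(\kappa^3)$ lies in the interior of $\DD_+$, and $\log|\cos\zeta|=(y_0^2-t^2)/2+O(\kappa^4)$. By \eqref{eq:compare} and \eqref{eq:excess},
\[
u(s)+y_0\le-R^2/2-y_0^2/2+o(\kappa^2).
\]
If $|t|\ge2R$, we use $u\le w$. Since $y_0\le\kappa$,
\[
|qe^{i\zeta}+\bq e^{-i\zeta}|^2=(\cosh y_0-\kappa\sinh y_0)^2-(1-\kappa^2)\sin^2t\le1-(1-\kappa^2)\sin^2t.
\]
For small $\kappa$, it follows that
\[
u(s)+y_0\le\max\{-y_0,\ \log|qe^{i\zeta}+\bq e^{-i\zeta}|\}\le-R^2.
\]
Thus $u(s)+y_0\le-\lambda-c_\delta\kappa^2$ on the whole circle.

\paragraph{Step 3: Proof of (i).}
By Cauchy's estimate on this circle and \eqref{eq:glue}, $|F_{1,k}|\le CK\eps\,e^{-c_\delta K\kappa^2}$ for $k\le K/2$. So \eqref{eq:centered} is at most $CK^2N^{-1/2-c_\delta}$. Since $K=O(\log N)$, we get $\beta(g)=o(N^{-1/2})$ and $\|g-g_0\|_\infty\to0$ as $N\to\infty$. Uniformly over $\cP(\kappa,\tau)$,
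\[
|\E[g(S)-Y]|\le\beta(g)+C\tau=o(N^{-1/2}),\qquad
\E\{g(S)-Y\}^2\le2\|g-g_0\|_\infty^2+2(\tau+\rho)\to0.
\]
The difference $\hat\theta_g-\bar Y_N$ is the average of $N$ independent copies of $g(S)-Y$, so (i) follows.

\paragraph{Step 4: Proof of (ii).}
The minimax error does not increase with $K$, so take $K=\lfloor(1-\delta)K^\star\rfloor$. Since $\eps_-\ge\tau$ and $r_\star\le\sqrt{2\lambda}$, for large $N$ we have
\[
A(\eps_-)\le A(\tau)\le\Psi\bigl(\sqrt{1-\delta}\bigr)\log(1/\tau)\le(1/2-c_\delta)\log N.
\]
For small $\kappa$ we also have $\rho\ge N^{-2/\pi^2}$, and hence $\rho/\sqrt m\ge N^{-0.498}$. Apply the lower bound in \eqref{eq:main} with $\min\{c_\delta,0.001\}$ in place of $\delta$. Since $K^{-C}=N^{-o(1)}$, this proves (ii).
\end{proof}

\end{document}
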